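# The Order of Dynamical Systems for Equilibrium Problems with a Large Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamical systems for equilibrium problems are driven by a proximal fixed point map $\psi_\lambda$. Their convergence is usually proved for $\lambda<4\delta/L^2$, where $\delta$ is the monotonicity modulus and $L$ is the Lipschitz-type constant. We study how far this restriction can be relaxed. Consider unconstrained strongly monotone problems in dimension at least two whose bifunction is $L$-smooth in its second variable, and let $1\le\lambda L\le(L/\delta)^2$. The least order of a linear time-invariant system driven by $\psi_\lambda$ that converges on all these problems is $\sqrt{\lambda L}$, up to logarithmic factors, in both continuous and discrete time. For large $\lambda L$ and in high dimension, every deterministic method needs $\exp(\Omega(\sqrt{\lambda L}))$ evaluations of $\psi_\lambda$ to halve the error. An explicit method needs at most $(L/\delta)\exp(O(\sqrt{\lambda L}\log(2\lambda L)))$. With constraints and without smoothness, we prove this upper bound with $\lambda L$ in place of $\sqrt{\lambda L}$.

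**Keywords** Equilibrium problem · Dynamical system · Step size · Lower bound · Exponential stability

**Mathematics Subject Classification** 47J20 · 49J40 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:H\times H\to\mathbb R$ vanish on the diagonal and be convex and lower semicontinuous in its second variable. The equilibrium problem [3] asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. For any step size $\lambda>0$, its solutions are the zeros of
$$S=I-\psi_\lambda,\qquad \psi_\lambda(x)=\operatorname{argmin}_{y\in C}\{\lambda f(x,y)+\tfrac12\|y-x\|^2\}.$$

Following the first order system of [15], Vinh, Tran and Vuong [14] studied
$$\ddot x+\alpha(t)\dot x+\beta(t)S(x)=0\tag{1}$$
and an inertial discretization of it. They proved exponential convergence for suitable $\alpha,\beta$ when $f$ is $\delta$-strongly pseudo-monotone, has Lipschitz-type constant $L$, and $\lambda<4\delta/L^2$. The same step size bound appears in recent work on variational inequalities [17]. Third order systems have also been proposed for related problems [7].

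Other methods allow longer steps by using more information. Extragradient-type methods [13, 18] solve subproblems whose proximal centre differs from the first argument of $f$. Descent methods use values of a gap function. They work with any $\lambda$ for smooth strongly monotone variational inequalities [6], and for equilibrium problems under an extra monotonicity condition on partial gradients [9].

We ask what can be achieved from $\psi_\lambda$ alone, by raising the order of the system or by any other means. Put
$$\sigma=\lambda L,\qquad\kappa=L/\delta .$$
For smooth, unconstrained, strongly monotone problems with $1\le\sigma\le\kappa^2$, we obtain the following bounds. The lower bounds are for large $\sigma$, and the second one is for high dimension.

| | necessary | sufficient |
|---|---|---|
| order of a linear time-invariant system | $\Omega(\sqrt\sigma/\log\sigma)$ | $O(\sqrt\sigma\log2\sigma)$ |
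| evaluations of $\psi_\lambda$ to halve the error (deterministic methods) | $\exp(\Omega(\sqrt\sigma))$ | $\kappa\exp(O(\sqrt\sigma\log2\sigma))$ |

Thus no fixed order works for all step sizes, although every step size admits a convergent system. The largest step size compatible with a cost polynomial in $\kappa$ is $(\log\kappa)^{2+o(1)}/L$. The lower bounds apply in particular to the larger class treated in [14]. The upper bounds require strong monotonicity. We are not aware of earlier lower bounds in terms of $\lambda L$.

Several tools are borrowed. Stationary methods are studied through their characteristic polynomials in [1], and the adaptive choice of a rotation is from [11]. Our tree is the classical dyadic decomposition of a triangular matrix; related adversaries occur in lower bounds for swap regret [5]. The convergence proof is a multiplier argument in the spirit of [16]. Our system uses geometrically spaced time scales, as in [12], to imitate a fractional derivative of small order, which is known to widen the stability sector of linear systems [10].

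Section 2 contains definitions and a way of building examples. Sections 3 and 4 prove the lower bounds. Section 5 presents the convergent system, and Section 6 extends its discrete version to constrained problems.

## 2 Preliminaries

**Definition 1** The function $f$ is *$\delta$-strongly monotone* on $C$ if $f(x,y)+f(y,x)\le-\delta\|x-y\|^2$ for $x,y\in C$. It satisfies the *Lipschitz-type condition* on $C$ if
$$f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|\|y-z\|\qquad\forall x,y,z\in C.\tag{2}$$
The class $\mathcal S(\delta,L)$ consists of the problems with $C=H$ that have both properties and for which every $f(x,\cdot)$ has an $L$-Lipschitz gradient.

Taking $z=x$ in (2) shows that we may assume $\kappa\ge1$. In all proofs we replace $f$ by $\lambda f$. Then $\lambda=1$, and the constants $L,\delta$ become $\sigma,\sigma/\kappa$. With $z=\psi_1(x)$ and $w=S(x)$, we have [14, Lemma 1]
$$f(x,y)-f(x,z)\ge\langle w,y-z\rangle\qquad\forall y\in C.\tag{3}$$

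Time is either continuous, with $D=d/dt$ and locally absolutely continuous solutions, or discrete, with $D\xi(t)=\xi(t+1)-\xi(t)$.

**Definition 2** A *system of order $n$* has the form
$$D\xi=A\xi+b\,S(x),\qquad x=c^\top\xi,\qquad\xi(t)\in H^n,$$
where $A\in\mathbb R^{n\times n}$ and $b,c\in\mathbb R^n$ may depend on $\lambda,\delta,L$. It is *convergent* on a class if $x(t)\to x^*$ for every problem in the class and every solution of the system.

With constant parameters, (1) and the inertial algorithm of [14] have order two.

For the lower bounds, set
$$K=\big\lfloor\min\{\sqrt\sigma/3000,\ \kappa/100\}\big\rfloor,\qquad\ell=\sigma/16.$$
If $K\ge1$, then
$$\ell\ge5\cdot10^5K^2,\qquad\sigma/\kappa\le\ell/(6K).\tag{4}$$

The next lemma lets us prescribe $S$. Let $\mathsf n(x)$ be $x$ minus its projection onto the closed unit ball.

**Lemma 1** *Let $F_0$ be $(\sigma/\kappa)$-strongly monotone, let $F_0$ and $W:H\to H$ be $\ell$-Lipschitz, and put $F=F_0+\ell\mathsf n$. There is a problem in $\mathcal S(\sigma/\kappa,\sigma)$ whose solution is the zero of $F$ and for which $S(x)=W(x)$ whenever*
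$$\langle F(x),W(x)\rangle\ge\max\big\{2\|W(x)\|^2,\ 4\|F(x)\|+2\|F(x)\|^2/\ell\big\}.\tag{5}$$

*Proof* Put $p(x)=W(x)-F(x)$ and define
$$h(p,v)=\max_{0\le s\le1}\Big\{s\langle p,v\rangle-2s\|p\|-\frac{s^2\|p\|^2}{2\ell}\Big\},$$
$$f(x,y)=\langle F(x),y-x\rangle+h(p(x),y-x).$$
For $p\neq0$, the maximizer $s$ is such that $s\|p\|$ is the point of $[0,\|p\|]$ nearest to $\ell(\langle p,v\rangle/\|p\|-2)$. Hence $h(p,\cdot)$ is convex, its gradient $sp$ is $\ell$-Lipschitz, and
$$0\le h(p,v)\le\tfrac\ell2(\|v\|-2)_+^2,\qquad s\|p\|\le\ell(\|v\|-2)_+ .$$
In particular $f(x,x)=0$, and the zero of $F$ is a solution. Since $\mathsf n$ is firmly nonexpansive,
$$\langle\mathsf n(x)-\mathsf n(y),x-y\rangle\ge\|\mathsf n(x)-\mathsf n(y)\|^2\ge(\|x-y\|-2)_+^2 .$$
So $f$ is $(\sigma/\kappa)$-strongly monotone.

We check (2). Using the maximizer for $p$ as a competitor for $p'$ gives
$$h(p,v)-h(p',v)\le2\|v\|\|p-p'\|+\|p-p'\|^2/(2\ell).$$
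By subdividing the segment $[p,p']$, we see that $h(\cdot,v)$ is $2\|v\|$-Lipschitz. Therefore $G(x,y)=h(p(x),y-x)\ge0$ has pointwise Lipschitz constant at most $7\ell\|x-y\|$ in $x$ and at most $\ell\|x-y\|$ in $y$. It follows that
$$G(x,z)-G(y,z)\le14\ell\|x-y\|\|y-z\|\quad\text{if }\|x-y\|\le\|y-z\|,$$
$$G(x,z)-G(x,y)\le2\ell\|x-y\|\|y-z\|\quad\text{otherwise}.$$
The linear part of $f$ contributes at most $2\ell$, so (2) holds with constant $16\ell=\sigma$.

Finally, (5) implies $\|p\|\le\|F\|$ and
$$\langle p,-W\rangle\ge\tfrac12\langle F,W\rangle\ge2\|p\|+\|p\|^2/\ell .$$
Thus $s=1$ is the maximizer at $v=-W(x)$. The gradient of $f(x,\cdot)$ at $x-W(x)$ is then $W(x)$, which means that $S(x)=W(x)$. ∎

**Remark 1** Let $f_0\in\mathcal S(\sigma/\kappa,\sigma)$ be defined on $H_0$, with residual $S_0$, and let $U:H_0\to H$ be a linear isometry. Then
$$f(x,y)=f_0(U^*x,U^*y)+(\sigma/\kappa)\langle x-UU^*x,y-x\rangle$$
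is in the same class. Its solution is the image under $U$ of that of $f_0$, and
$$S(x)=US_0(U^*x)+(\sigma/\kappa)(x-UU^*x).$$

## 3 A lower bound on the order

We first show that a rational function of low degree cannot pass through a narrow gap.

**Lemma 2** *Let $K\ge10$ and $\gamma=1/K$. Let $q$ be a real rational function of degree at most $n$, with $q(0)=0$ and $q(\infty)=\infty$. Suppose that on $\{\operatorname{Re}s>0\}$ it takes no value in*
$$\Sigma'=\{z:1\le|z|\le4,\ \gamma\le|\arg z|\le\pi\}.$$
*Then $n\ge K/(180\log K)$.*

*Proof* On the positive axis, $|q|$ passes from $0$ to $\infty$ and $q$ avoids $[-4,-1]$. So there is an interval $J\subset(0,\infty)$ on which $q$ stays in $[2,3]$ and passes from $2$ to $3$. With $\varphi(s)=sq'(s)/q(s)$, we have $\int_J\varphi(s)\,ds/s=\log\frac32$.

Let $\Omega\subset\mathbb C$ be the image under $z\mapsto1/(z+2)$ of the complement of $\Sigma'$ in the Riemann sphere. It is simply connected. For $s\in J$, the function $g=1/(q+2)$ maps the disc with centre $s$ and radius $s$ into $\Omega$. The Schwarz lemma and Koebe's quarter theorem give
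$$s|g'(s)|\le4\operatorname{dist}(g(s),\partial\Omega).$$
Since $q(s)e^{i\gamma}\in\Sigma'$, this yields
$$|\varphi(s)|\le\frac{4\gamma\,(q(s)+2)}{|q(s)e^{i\gamma}+2|}\le5\gamma\le\tfrac12\qquad(s\in J).$$

On the other hand, $\varphi$ is a sum of at most $2n$ terms $\pm s/(s-\alpha)$, where $\alpha$ runs over the finite zeros and poles of $q$. Let $\Delta(s)$ be the minimum of $|\log(s/|\alpha|)|$ over $\alpha\ne0$. If $\Delta(s)\ge1$, each term is within $2e^{-\Delta(s)}$ of an integer. For $s\in J$ we have $|\varphi(s)|\le\frac12$, so in that case $|\varphi(s)|\le4ne^{-\Delta(s)}$.

Split the integral according to whether $\Delta(s)$ exceeds $\Delta_0=\log(4n/\gamma)$. This gives
$$\log\tfrac32\le2n\big(10\gamma\Delta_0+8ne^{-\Delta_0}\big)\le24n\gamma\Delta_0 .$$
If $n\le K$, then $\Delta_0\le3\log K$ and the claim follows. If $n>K$, it is immediate. ∎

**Theorem 1** *Let $\dim H\ge2$ and $K\ge10$. A system of order $n$, in continuous or discrete time, that is convergent on $\mathcal S(\delta,L)$ satisfies*
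$$n\ge\frac{K}{180\log K}.$$

*Proof* By Remark 1 we may take $H=\mathbb R^2=\mathbb C$. Put $\gamma=1/K$, $R=\ell/(24K)$ and
$$\Sigma=\{\zeta:R\le|\zeta|\le4R,\ |\arg\zeta|\le\pi-\gamma\}.$$
For $\zeta=|\zeta|e^{i\theta}\in\Sigma$, take $F_0(x)=\ell e^{i\theta/2}x$ and $W(x)=\zeta x$. The modulus of $F_0$ is at least $\ell\sin(\gamma/2)\ge\ell/(3K)$. When $|x|=1$, (4) gives
$$\langle F(x),W(x)\rangle\ge\frac{\ell|\zeta|}{3K}\ge\max\{2|\zeta|^2,6\ell\}.$$
By Lemma 1, some problem in the class has $x^*=0$ and $S(x)=\zeta x$ on the unit circle. By (4), the class also contains $f(x,y)=4R\langle x-x^*,y-x\rangle$ for every $x^*$. For these problems $S(x)=4R(x-x^*)$.

By the Kalman decomposition [8], we may assume that $(A,b,c)$ is minimal. Indeed, this does not increase $n$, and every pair of input and output of the minimal system is such a pair for the original one. Then
$$\det(sI-A-\zeta bc^\top)=P_0(s)+\zeta P_1(s),$$
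where $P_0,P_1$ are coprime real polynomials and $\deg P_1<\deg P_0=n$. Moreover, no eigenvector of $A+\zeta bc^\top$ is annihilated by $c^\top$. So each root $s$ gives a solution of the system with $S(x)$ replaced by $\zeta x$, whose output is $e^{st}$ in continuous time and $(1+s)^t$ in discrete time.

Call $s$ stable if this output tends to zero. All roots are stable for $\zeta=4R$, by convergence on the linear problem. For $\zeta\in\Sigma$, no root lies on the boundary of the stable region, since it would give a solution with $|x(t)|\equiv1$ for the problem constructed above. As $\Sigma$ is connected, all roots are stable for all $\zeta\in\Sigma$. In both time settings, stable points have negative real part. Hence $q=P_0/(RP_1)$ omits $\Sigma'$ on the right half-plane.

Clearly $q(\infty)=\infty$. Suppose that $A$ were invertible. For any $w\neq0$, the constant $\xi=-A^{-1}bw$ would be a solution for the linear problem with $x^*=c^\top\xi-w/(4R)$, contradicting convergence. Thus $q(0)=0$, and Lemma 2 applies. ∎

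In particular, once $\lambda L$ and $\kappa$ exceed an absolute constant, no constant choice of $\alpha,\beta$ makes (1) convergent on all strongly monotone problems in the plane.

## 4 A lower bound for all methods

A *deterministic method* chooses each query point, and finally its output, as an arbitrary function of the previous values of $\psi_\lambda$. It knows $\lambda,\delta,L$. We need a Lipschitz way of keeping only an initial segment of a vector.

**Lemma 3** *There is a $5$-Lipschitz map $\Gamma:\mathbb R^m\to\mathbb R^m$ with $\|\Gamma(r)\|^2\le\min\{2,\langle r,\Gamma(r)\rangle\}$ and the following property. If $r_1^2+\dots+r_k^2\ge1$, then $\langle r,\Gamma(r)\rangle\ge\frac14$ and $\Gamma_i(r)=0$ for all $i>k$.*

*Proof* Let $\bar r_i$ be the point of $[-1,1]$ nearest to $r_i$. Put
$$\chi_i(r)=\min\big\{1,\ (2-2\|(r_1,\dots,r_{i-1})\|)_+\big\},\qquad\Gamma_i(r)=\chi_i(r)\bar r_i .$$
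The sum of $\bar r_i^2$ over the indices with $\chi_i(r)>0$ is at most $2$. Also, $\Gamma_i(r)$ lies between $0$ and $r_i$. This gives the bounds on $\|\Gamma(r)\|$.

The statement about the support is clear. We have $\chi_i=1$ up to and including the first index at which $r_1^2+\dots+r_i^2$ exceeds $\frac14$, which gives $\langle r,\Gamma(r)\rangle\ge\frac14$.

Finally, suppose that $\chi_i(r)\ge\chi_i(r')$. Then
$$|\Gamma_i(r)-\Gamma_i(r')|\le|r_i-r_i'|+2\|r-r'\|\,|\bar r_i|\,\mathbf 1_{\chi_i(r)>0}.$$
The symmetric bound holds for the other indices. The triangle inequality gives the Lipschitz constant $1+2\sqrt4=5$. ∎

**Theorem 2** *Let $K\ge1$ and $\dim H\ge2^{K+1}$. For every deterministic method that evaluates $\psi_\lambda$ at most $2^K-2$ times, there is a problem in $\mathcal S(\delta,L)$ with $\|x^*\|=1$ on which its output $\hat x$ satisfies $\|\hat x-x^*\|\ge\frac12$.*

*Proof* Put $N=2^K$.

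*Step 1: a chain of restricted solutions.* Take an orthonormal family consisting of $e_1,\dots,e_N$ and of vectors $g_I$, where $I$ runs over the dyadic subintervals of $\{1,\dots,N\}$ of lengths $1,2,\dots,N/2$. Set
$$z_k=e_k+K^{-1/2}\sum_{I\ni k}g_I .$$
Define a skew-symmetric operator $\mathcal J$ as follows. If $I,I'$ are the left and right halves of a dyadic interval of length $2^l$, let
$$\mathcal Jg_{I'}=(K+l)g_I,\qquad\mathcal Jg_I=-(K+l)g_{I'}.$$
Let $\mathcal Je_k=0$. Then $\|\mathrm{Id}+\mathcal J\|\le3K$.

If $j<k$ and the smallest dyadic interval containing both has length $2^l$, then
$$\langle\mathcal Jz_k,z_j\rangle=1+l/K=\tfrac12\|z_k-z_j\|^2 .$$
All $z_k$ have the same norm, so
$$\langle z_k+\mathcal Jz_k,\ z_j-z_k\rangle=0\qquad(j<k).\tag{6}$$

Put $u_k=(z_k-z_1)/2$ and $E_k=\operatorname{span}(u_1,\dots,u_k)$. Then $\dim E_k=k-1$, $\|u_k\|\le1$ and $\|u_N\|=1$. On $H_0=E_N$, define
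$$F_0(x)=\frac{\ell}{3K}\,P_{H_0}(\mathrm{Id}+\mathcal J)(x+z_1/2),\qquad F=F_0+\ell\mathsf n .$$
The operator $F_0$ is $\ell$-Lipschitz and $\ell/(3K)$-strongly monotone. By (6), $F(u_k)\perp E_k$. In particular $F(u_N)=0$. With $\varrho(x)=\max\{1,\|x\|\}$, it follows that $\|F(x)\|\le4\ell\varrho(x)$.

Let $x\in E_k$ with $k<N$. The component along $e_{k+1}$ shows that $\|x-u_{k+1}\|\ge\frac12$. Hence $\|x-u_{k+1}\|\ge\varrho(x)/3$. Strong monotonicity and $F(u_{k+1})\perp E_{k+1}$ give
$$\|P_{E_{k+1}}F(x)\|\ge\frac{\ell}{3K}\|x-u_{k+1}\|\ge\tau(x):=\frac{\ell\varrho(x)}{9K}.\tag{7}$$

*Step 2: the equilibrium problem.* Use coordinates in an orthonormal basis with $E_{k+1}=\operatorname{span}(b_1,\dots,b_k)$, and put
$$W(x)=\frac{\tau(x)}{32}\,\Gamma\Big(\frac{F(x)}{\tau(x)}\Big).$$
Its Lipschitz constant is at most $\frac1{32}\big(\sqrt2\,\ell/9+5(2\ell+4\ell)\big)\le\ell$.

For $x\in E_k$ with $k<N$, Lemma 3, (7) and (4) give $W(x)\in E_{k+1}$ and
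$$\langle F(x),W(x)\rangle\ge2\|W(x)\|^2,\qquad\langle F(x),W(x)\rangle\ge\frac{\tau(x)^2}{128}\ge48\,\ell\varrho(x)^2 .$$
So (5) holds. Lemma 1 provides a problem $f_0$ on $H_0$ with solution $u_N$ and
$$S_0(E_k)\subset E_{k+1}\qquad(k<N).$$

*Step 3: hiding the basis.* We may assume that the queries are $x_1,\dots,x_{N-2}$, and we write $x_{N-1}=\hat x$. We build the isometry $U$ of Remark 1 as the method runs. After seeing $x_k$, choose a unit vector $Ub_k$ orthogonal to $x_1,\dots,x_k$ and to $Ub_1,\dots,Ub_{k-1}$. The dimension of $H$ permits this.

Whatever the later choices are, $U^*x_k\in E_k$. Hence $S(x_k)$ is determined by $Ub_1,\dots,Ub_k$, and all answers agree with the final problem. Its solution is $Uu_N$, and $U^*\hat x\in E_{N-1}$. Therefore $\|\hat x-Uu_N\|\ge\operatorname{dist}(u_N,E_{N-1})\ge\frac12$. ∎

## 5 Global exponential convergence

Fix $1\le\Lambda\le M$ and put $\beta=\sqrt{\Lambda/M}/144$. Let $d$ be the least integer with $(\beta^2/\Lambda)(1+\beta)^d\ge48M^2$. For $0\le i\le d$, set
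$$a_i=2^{-i},\qquad\nu_i=\frac{\beta^2}{\Lambda}(1+\beta)^{d-i},\qquad\Theta=\sum_i\frac{\nu_i}{a_i}.$$
Then
$$d=O\big(\sqrt{M/\Lambda}\,\log2M\big),\qquad1/\nu_d=144^2M,\qquad48M^2\le\Theta\le100M^22^d.\tag{8}$$
We consider
$$Dm_i=a_i(y-m_i)\quad(0\le i\le d),\qquad\sum_i\nu_i(y-m_i)=-w,\qquad x=m_0.\tag{9}$$
The middle equation defines $y$. With $w=S(x)$, this is a system of order $d+1$. In discrete time it is explicit and evaluates $\psi_\lambda$ once per step. In continuous time it has a unique global solution for each initial state whenever $\psi_\lambda$ is Lipschitz; see [14, Proposition 1] for a sufficient condition.

**Lemma 4** *Let $q(s)=\sum_i\nu_i\,s/(s+a_i)$. If $s=\mathrm i\omega$ or $s=e^{\mathrm i\omega}-1$ with $\omega$ real, then*
$$8M(\operatorname{Im}q(s))^2\le\operatorname{Re}q(s)+\Lambda|q(s)|^2 .$$

*Proof* For $s\ne0$ and $a\in\{a_0,\dots,a_d\}$, we have
$$\operatorname{Re}\frac s{s+a}\ge\frac14\min\Big\{1,\frac{|s|^2}{a^2}\Big\},\qquad\Big|\operatorname{Im}\frac s{s+a}\Big|\le2\min\Big\{\frac{|s|}a,\frac a{|s|}\Big\}.$$
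This is immediate for $s=\mathrm i\omega$. In the other case it follows from $\operatorname{Re}s=-|s|^2/2$, $|s|\le2$ and $|s+a|^2=(1-a)|s|^2+a^2$.

Suppose that $|s|\ge a_d$. Let $i$ be the least index with $a_i\le|s|$, and put $T_i=\sum_{j\ge i}\nu_j$. Summing geometric series gives $\operatorname{Re}q\ge T_i/4$ and $|\operatorname{Im}q|\le9\nu_i$. Also $\nu_i\le\beta T_i+\nu_d$ and $\nu_d\le T_i$. Hence
$$(\operatorname{Im}q)^2\le162\,\nu_d(\Lambda T_i^2+T_i)\le2592\,\nu_d(\Lambda|q|^2+\operatorname{Re}q).$$
If instead $u=|s|/a_d<1$, then $\operatorname{Re}q\ge\nu_du^2/4$ and $|\operatorname{Im}q|\le5\nu_du$. So $(\operatorname{Im}q)^2\le100\,\nu_d\operatorname{Re}q$. Since $2592\,\nu_d=1/(8M)$, the lemma follows. ∎

The next estimate holds for an arbitrary input $w$. In discrete time, $\int_0^T$ means $\sum_{0\le t<T}$.

**Proposition 1** *Let $\Phi:H\to H$ be monotone and $M$-Lipschitz, with $\Phi(0)=0$. Let (9) hold with a locally square integrable $w$, and put $X(t)^2=\sum_i\|m_i(t)\|^2$. Then, for every $T$,*
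$$\int_0^T\Big(\langle\Phi(x)+x,w\rangle-\Lambda\|w\|^2-\frac{\|\Phi(x)\|^2}M\Big)+\frac{\nu_d}{16}X(T)^2\le3M\Theta^2X(0)^2 .$$

*Proof* Write $X_0=X(0)$. Redefine $y$ to be zero outside $[0,T)$, and put $r=\Phi(y)$. Denote by $(\cdot,\cdot)$ and $\|\cdot\|_2$ the $L^2$ inner product and norm on the whole time axis.

Define probability kernels and their tails by
$$k_i(\tau)=a_ie^{-a_i\tau}\ \ (\tau>0),\qquad\rho_i(t)=e^{-a_it}$$
in continuous time, and by
$$k_i(\tau)=a_i(1-a_i)^{\tau-1}\ \ (\tau\ge1),\qquad\rho_i(t)=(1-a_i)^t$$
in discrete time, with $0^0=1$. Let $R_i$ be convolution with $k_i$. Then $m_i=R_iy+\rho_im_i(0)$ on $[0,T]$, and $\int_0^\infty\rho_i=1/a_i$. On $[0,T)$ we have $w=\eta-v$, where
$$v=\sum_i\nu_i(y-R_iy),\qquad\eta=\sum_i\nu_i\rho_im_i(0).$$
We set $\eta=0$ for negative times, so that $\|\eta\|_2\le\Theta X_0$.

Put
$$E_i=(y,y-R_iy)=\tfrac12\iint k_i(\tau)\|y(t)-y(t-\tau)\|^2,\qquad E=\sum_i\nu_iE_i=(y,v).$$
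Then
$$\|y-R_iy\|_2^2\le2E_i,\qquad\int_0^T\rho_i\|y\|^2\le2E_i,\qquad\|R_iy(T)\|^2\le2E_i.\tag{10}$$
The first inequality is Jensen's. The second keeps only the pairs with $t-\tau<0$. The third keeps only the pairs with $t\ge T$ and then applies Jensen's inequality.

Let $v^*=\sum_i\nu_i(y-R_i^*y)$ and $v_a=(v-v^*)/2$. By monotonicity,
$$(r,v+v^*)=\sum_i\nu_i\iint k_i(\tau)\langle r(t)-r(t-\tau),\,y(t)-y(t-\tau)\rangle\ge0 .$$
Thus $(r,v)\ge(r,v_a)$. The Fourier multiplier of $y\mapsto v$ is $q$, so Lemma 4 and Plancherel's theorem give
$$8M\|v_a\|_2^2\le E+\Lambda\|v\|_2^2.\tag{11}$$
Also, $v$ vanishes before time $0$ and $v^*$ vanishes from time $T$ on. Hence $\int_0^T\|v\|^2\ge\|v\|_2^2-4\|v_a\|_2^2$.

By the Lipschitz bound and Young's inequality, the integrand in the statement is at most
$$\langle r+y,w\rangle-\frac\Lambda2\|w\|^2-\frac{\|r\|^2}{2M}+3M^2\|y-x\|^2 .$$
Using the facts above and $\nu_0\ge48M^2$, we bound its parts:
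$$\begin{aligned}
\int_0^T\Big(\langle r,w\rangle-\frac{\|r\|^2}{2M}\Big)&\le M\|v_a\|_2^2+M\Theta^2X_0^2,\\
\int_0^T\langle y,w\rangle&\le-E+\sum_i\nu_i\int_0^T\rho_i\big(\tfrac18\|y\|^2+2X_0^2\big)\le-\tfrac34E+2\Theta X_0^2,\\
-\frac\Lambda2\int_0^T\|w\|^2&\le-\frac\Lambda4\|v\|_2^2+\Lambda\|v_a\|_2^2+\frac\Lambda2\Theta^2X_0^2,\\
3M^2\int_0^T\|y-x\|^2&\le12M^2E_0+6M^2X_0^2\le\tfrac14E+6M^2X_0^2 .
\end{aligned}$$
By (11) and (8), their sum is at most $-E/4+2M\Theta^2X_0^2$. Finally, (10) gives $X(T)^2\le4E/\nu_d+2X_0^2$, and the result follows. ∎

**Theorem 3** *There is an absolute constant $c_0$ with the following property. Let $\sigma\ge1$, $\Lambda=1$ and $M=8\sigma$. Then (9) with $w=S(x)$ has order at most $c_0\sqrt\sigma\log2\sigma$. For every problem in $\mathcal S(\delta,L)$ and every solution, in continuous or discrete time,*
$$X(t)\le B\,e^{-t/(B\kappa)}X(0),$$
*where $X(t)^2=\sum_i\|m_i(t)-x^*\|^2$ and $B=\exp(c_0\sqrt\sigma\log2\sigma)$.*

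*Proof* The bound on the order is (8). Let $F(x)=\nabla_2f(x,x)$. This operator is strongly monotone, because $\langle F(x),y-x\rangle\le f(x,y)$. Letting $z\to y$ in (2) gives $\|\nabla_2f(x,y)-F(y)\|\le\sigma\|x-y\|$. Together with smoothness, this shows that $F$ is $2\sigma$-Lipschitz. Its zero is $x^*$, and by translation we take $x^*=0$.

Let $z=\psi_1(x)$, so that $w=x-z=\nabla_2f(x,z)$. The Baillon–Haddad theorem [2] gives $\langle F(x)-w,w\rangle\ge\|F(x)-w\|^2/\sigma$. Hence
$$\|F(x)\|^2\le(1+\sigma)\big(\|w\|^2+\|F(x)-w\|^2/\sigma\big)\le2\sigma\langle F(x),w\rangle .$$
Strong monotonicity, (3) and convexity give
$$-\|x\|^2/\kappa\ge f(x,0)\ge f(x,z)-\langle w,z\rangle\ge-\langle F(x)+x,w\rangle+\|w\|^2 .$$
With $\Phi=2F$, these two inequalities combine to
$$\langle\Phi(x)+x,w\rangle\ge\|x\|^2/\kappa+\|w\|^2+\|\Phi(x)\|^2/M .$$
Proposition 1 now yields
$$\frac1\kappa\int_0^T\|x\|^2+\frac{\nu_d}{16}X(T)^2\le3M\Theta^2X(0)^2 .$$

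The function $\tilde m_i=m_i-a_ix$ satisfies $D\tilde m_i=a_i((1-a_i)x-\tilde m_i)$. So the $L^2(0,T)$ norm of $m_i$ exceeds that of $x$ by at most $2^{d/2+1}X(0)$. By (8), there is $B_1=\exp(O(\sqrt\sigma\log2\sigma))$ such that
$$X(T)^2+\frac1\kappa\int_0^TX^2\le B_1X(0)^2\qquad\text{for all }T.$$
The system is autonomous, so $X(T)^2\le B_1X(t)^2$ for all $t\le T$. Integrating in $t$ gives $TX(T)^2\le\kappa B_1^2X(0)^2$. Thus $X$ is halved over every period of length $\lceil4\kappa B_1^2\rceil$, and it grows by at most a factor $\sqrt{B_1}$ within a period. ∎

Theorems 2 and 3 locate the critical step size.

**Corollary 1** *Let $H$ be infinite dimensional, $\lambda L\ge1$ and $\kappa\to\infty$. On $\mathcal S(\delta,L)$, the initial error can be halved with $\kappa^{O(1)}$ evaluations of $\psi_\lambda$ if*
$$\lambda L=O\big((\log\kappa/\log\log\kappa)^2\big).$$
*No deterministic method achieves this if $\lambda L/(\log\kappa)^2\to\infty$.*

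## 6 Linear convergence for constrained problems

We now allow any closed convex $C$ and drop smoothness. The role of $\nabla_2f(x,x)$ is taken by a regularized operator, which appears only in the proof.

**Theorem 4** *Let $\sigma\ge1$. Let $f$ be $\delta$-strongly monotone and satisfy (2) on $C$, with solution $x^*$. Take $\Lambda=\sigma^2$, $M=336\sigma^4$ and $x^0\in C$. Run (9) in discrete time with $w=S(x)$ and all $m_i(0)=\psi_\lambda(x^0)$. Then the iterates stay in $C$, and*
$$\sum_{t\ge0}\|x(t)-x^*\|^2\le\kappa B\|x^0-x^*\|^2,\qquad B=\exp(O(\sigma\log2\sigma)).$$
*Restarting from the average of the first $\lceil4\kappa B\rceil$ iterates therefore halves the error in each cycle.*

*Proof* Take $x^*=0$. Write $x_t=x(t)$, $z_t=\psi_1(x_t)$ and $w_t=x_t-z_t$ for $t\ge0$. Put $u=\psi_1(x^0)$, and for $t<0$ set $z_t=u$ and $w_t=x^0-u$.

Since $\nu_0\ge1$, every update is a convex combination of the $m_i(t)$ and $z_t$. By linearity and time invariance,
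$$x_t=\sum_{j=1}^tp_jz_{t-j}+\pi_tu,$$
with nonnegative coefficients that sum to one. Here $\pi_t$ is the output of the scalar recursion with $z_t\equiv0$ and $m_i(0)=1$. In that recursion, the nonnegative quantity $\sum_i(\nu_i/a_i)m_i$ decreases by $\pi_t$ at step $t$. Thus $\sum_t\pi_t\le\Theta$, and consequently $\sum_jp_j=1$ and $x_t=\sum_{j\ge1}p_jz_{t-j}$.

*Step 1.* Let $\varepsilon=\sigma^{-2}$, and let $Jx\in C$ be defined by
$$\varepsilon f(Jx,y)\ge\langle x-Jx,\,y-Jx\rangle\qquad\forall y\in C.$$
Condition (2) and monotonicity give
$$f(x',y)\le f(x,y)-f(x,x')+\sigma\|x'-x\|\|x-y\|,$$
so $f(\cdot,y)$ is upper semicontinuous on $C$. By [4, Lemma 2.12], $J$ is then well defined on $H$ and firmly nonexpansive, and it fixes the solution. Hence $F=(I-J)/\varepsilon$ is monotone and $\sigma^2$-Lipschitz, with $F(0)=0$.

Let $x\in C$, $z=\psi_1(x)$ and $w=x-z$, and abbreviate $F=F(x)$. By (2), monotonicity and (3),
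$$\langle F,z-Jx\rangle\le f(Jx,z)\le f(x,z)-f(x,Jx)+\sigma\varepsilon\|F\|\|w\|\le\langle w,z-Jx\rangle+\sigma\varepsilon\|F\|\|w\|.$$
Since $z-Jx=\varepsilon F-w$, this implies $4\langle F,w\rangle\ge\|w\|^2+\varepsilon\|F\|^2$. In particular $\|S(x)\|\le4\sigma^2\|x\|$.

For $\Phi=84\sigma^2F$, we obtain $\langle\Phi,w\rangle\ge21\sigma^2\|w\|^2+\|\Phi\|^2/M$. Proposition 1 gives
$$\sum_{0\le t<T}\big(\langle x_t,w_t\rangle+20\sigma^2\|w_t\|^2\big)\le3M\Theta^2(d+1)\|u\|^2.\tag{12}$$

*Step 2.* By (2) and (3), $f(z_j,y)\ge-2\sigma\|w_j\|\|y-z_j\|$ for all $j\in\mathbb Z$ and $y\in C$. Convexity and monotonicity give
$$\sum_jp_jf(z_{t-j},x_t)\le\sum_{i,j}p_ip_jf(z_{t-j},z_{t-i})\le0 .$$
Put $V_t=\sum_jp_j\|z_t-z_{t-j}\|^2$, which is at least $\sum_jp_j\|x_t-z_{t-j}\|^2$. Apply (2) to the triples $(z_{t-j},x_t,z_t)$ and average with the weights $p_j$:
$$\begin{aligned}-f(x_t,z_t)&\le\sigma\sum_jp_j\big(2\|w_{t-j}\|\|z_t-z_{t-j}\|+\|w_t\|\|x_t-z_{t-j}\|\big)\\&\le\tfrac14V_t+8\sigma^2\sum_jp_j\|w_{t-j}\|^2+2\sigma^2\|w_t\|^2 .\end{aligned}$$
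Strong monotonicity and (3) give $\|x_t\|^2/\kappa\le-f(x_t,z_t)+\langle w_t,z_t\rangle$. Moreover,
$$V_t=\sum_jp_j\|z_{t-j}\|^2-\|z_t\|^2-2\langle w_t,z_t\rangle,\qquad\langle w_t,z_t\rangle\le\langle w_t,x_t\rangle .$$
Summing over $t$ and using $\sum_t\pi_t\le\Theta$, we get
$$\frac2\kappa\sum_{0\le t<T}\|x_t\|^2\le\sum_{0\le t<T}\big(\langle x_t,w_t\rangle+20\sigma^2\|w_t\|^2\big)+\Theta\big(\tfrac12\|u\|^2+16\sigma^2\|x^0-u\|^2\big).$$
The estimate follows from (12), (8) and $\|x^0-u\|\le4\sigma^2\|x^0\|$. The statement on restarts follows from convexity of $\|\cdot\|^2$. ∎

**Remark 2** The results identify the dependence on $\lambda L$, but the constants are far too large for practical use. Logarithmic gaps remain on $\mathcal S(\delta,L)$. For general constrained problems, we only know that the exponent of $\lambda L$ lies between $1/2$ and $1$. Our examples satisfy (2); we do not claim that they satisfy Antipin's stronger Lipschitz condition, recalled in [14], with the same constant. Randomized methods, and upper bounds under strong pseudo-monotonicity alone, are not treated.
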